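# Reaching the consistency and slack stop conditions of the (max,+) problem on grids in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two stop conditions are used in minimizing the dual of the relaxed labeling problem. The first requires the nearly maximal vertices and edges to contain an arc consistent set. The second, due to Schlesinger, Vodolazskiy and Lopatka, requires them to carry an approximate relaxed labeling. To our knowledge, the only way known to reach the first condition in polynomial time was general linear programming. We give a deterministic algorithm that reaches both conditions at once. On a pixel grid, with finite qualities of bounded range and a fixed number of labels, it uses $O(n\delta^{-6}\ln^{10}(n/\delta\varepsilon))$ operations on real numbers. Here $n$ is the problem size and $\delta,\varepsilon>0$ are the tolerances. On arbitrary graphs of bounded degree the bound is nearly quadratic in $n$. We also show that parallel message passing cannot attain the nearly linear bound if every sweep visits all pixels. For a small fixed $\delta$, consistency requires a number of sweeps proportional to the side of the image, whereas polylogarithmically many sweeps suffice for the second condition.

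**Key words:** Labeling problem, equivalent transformation, stop condition, virtual arc consistency, message passing, nearly linear time

## 1 Introduction: main concepts

We use the terminology of [1]. Let $T$ be a set of pixels, $\mathcal T$ a set of neighbouring pairs $tt'$, $N(t)$ the set of neighbours of $t$, and $K$ a set of labels. A pixel may be restricted to a subset of $K$. Pairs $(t,k)$ are *vertices*, and pairs $((t,k),(t',k'))$ with $tt'\in\mathcal T$ are *edges*. Vertices and edges together are called *elements*, and $n$ is their number.

Vertices have qualities $q$ and edges have qualities $g$. We write $\theta=(q,g)$. **All qualities are finite and are scaled to lie in $[-1,0]$.** Tolerances are therefore measured relative to the range of the qualities.

For weights $w=(\alpha,\beta)$ of vertices and edges put
$$\Delta_{tt'}(k)=\alpha(t,k)-\sum_{k'}\beta((t,k),(t',k')).$$
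The weights are *normalized* if $w\ge0$ and $\sum_k\alpha(t,k)=1$ for all $t$. Normalized weights with $\Delta(w)=0$ form a *relaxed labeling*.

Numbers $\varphi_{tt'}(k)$ define the equivalent qualities $\theta^\varphi$:
$$q^\varphi(t,k)=q(t,k)-\sum_{t'\in N(t)}\varphi_{tt'}(k),$$
$$g^\varphi((t,k),(t',k'))=g((t,k),(t',k'))+\varphi_{tt'}(k)+\varphi_{t't}(k').$$
The *power* $P(\varphi)$ is the sum, over all pixels and neighbouring pairs, of their maximal qualities. Its minimum $P^*$ is the best quality $\langle\theta,w\rangle$ of a relaxed labeling [2].

Let $d\ge1$ be the maximal number of neighbours of a pixel. Let $V(r)$ be the largest number of elements incident to the pixels of a ball of radius $r$. An *operation* is an arithmetic operation, a comparison or an evaluation of an elementary function on real numbers. In a *parallel sweep* all pixels simultaneously exchange messages with their neighbours.

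## 2 Two stop conditions and the time needed to reach them

An element is *$\delta$-active* if its quality in $\theta^\varphi$ is within $\delta$ of the maximum in its pixel or pair. A set $M$ of elements is *consistent* if

- every pixel has a vertex in $M$;
- both ends of every edge of $M$ are in $M$;
- every vertex $(t,k)\in M$ has an edge in $M$ towards each $t'\in N(t)$.

The stop conditions are the following.

**(C)** *The $\delta$-active elements contain a consistent set.*

**(S)** *Some normalized weights vanish outside the $\delta$-active elements and have slack $\|\Delta(w)\|_2^2\le\varepsilon$.*

Condition (C) is the goal of diffusion [3], of the augmenting DAG algorithm [2] and of virtual arc consistency [4]. Tree-reweighted message passing [5] aims at its analogue for trees. It does not guarantee a nearly minimal power.

Condition (S) was introduced in [1]. It implies (C) when $\varepsilon=0$, but need not do so when $\varepsilon>0$. The authors of [1] recommend using the two conditions together. They prove that subgradient descent reaches (S), but give no bound on the time.

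We know of no polynomial bound on the time in which the methods of [2–5] reach (C). Voráček and Werner [6] prove that the updates of diffusion fall below $\eta$ after $O(1/\eta)$ iterations, with a constant that is exponential in $n$. Smoothing methods approximate $P^*$ with polynomial dependence on the accuracy [7], and a relaxed labeling can be recovered from approximate weights [8]. A small duality gap does not imply (C), however, because a vertex of exponentially small weight may be indispensable for consistency. One can solve the relaxed problem exactly, but this is as hard as general linear programming [9].

Our main result is the following. For $\delta,\varepsilon\in(0,1)$ put
$$L=1+\ln\frac n{\delta\varepsilon},\qquad r=\lceil C\,d^4\delta^{-2}L^3\rceil,$$
where $C$ is a sufficiently large absolute constant.

**Theorem 1.** *For qualities in $[-1,0]$, a deterministic algorithm finds in $O(n\,rL\,V(r))$ operations a transformation $\varphi$ that satisfies (C) and (S) simultaneously and has*
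$$P(\varphi)\le P^*+\delta(|T|+|\mathcal T|).$$
*It also outputs the consistent set and the weights. On a grid with four neighbours the number of operations is $O(n|K|^2\delta^{-6}L^{10})$. On an arbitrary graph it is $O(n^2d^4\delta^{-2}L^4)$.*

For fixed $\delta$ and $K$, the bound is nearly linear on every family of graphs whose balls grow polynomially. The next two theorems show that the two conditions are of different nature.

**Theorem 2.** *For qualities in $[-1,0]$, condition (S) can be reached on any graph in $O(d^4\delta^{-2}L^4)$ parallel sweeps.*

**Theorem 3.** *There is a constant $\delta_0>0$ with the following property. Let $\delta\le\delta_0$ and $m\ge30$. No deterministic algorithm reaches (C) in at most $m/3$ parallel sweeps for all problems on the $m\times m$ grid with at most three labels per pixel and qualities in $[-1,0]$. This holds for unlimited messages and unlimited local computation.*

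Thus parallel sweeps over a whole square image need $\Omega(n^{3/2})$ operations to reach (C). Our algorithm follows the weights through smaller and smaller scales, and works only where weights of the current scale are present. There may be of order $n$ scales. The main difficulty is to keep the errors made at different scales from adding up, although most of the image is left untouched.

Several ingredients come from elsewhere. Condition (S) is a form of approximate complementary slackness [10]. Exponential multipliers are classical [11]. Regularization with a moving centre and a geometrically changing scale is used in [12, 13]. Quadratic terms weighted by $|A|$ come from area convexity [14, 15], and similar potentials occur in discrepancy theory [16]. What we add is Theorem 5, whose error bound does not depend on the number of scales and permits columns to sleep, and its use in Section 6.

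All proofs are in the Appendix.

## 3 Local minimization of an auxiliary function

Let $A$ be a matrix with $n$ columns and no zero rows. Each column has at most $d+2$ nonzero entries, all equal to $\pm1/(d+2)$. Row $j$ has a variable $y_j$ in a closed interval $Y_j\subset[-1,1]$. Put $Y=\prod_jY_j$, and fix $y^0\in Y$ and $\lambda\ge1$. Define
$$p(y)=\lambda A^{\top}(y-y^0),\qquad v_i(y)=\sum_j|A_{ji}|y_j^2,\qquad \rho_j(y)=\sum_i|A_{ji}|\cosh p_i(y),$$
$$\Psi=\sum_i\cosh p_i,\qquad U=\frac16\sum_ie^{v_i}\cosh p_i,\qquad F=\Psi+U. \tag{1}$$
Both $\Psi$ and $U$ are convex, being sums of exponentials of convex functions. On $Y$ we have $0\le v_i\le1$, and hence $U\le\Psi/2$.

The following algorithm, called a *descent*, minimizes $F(y)+\langle c,y\rangle$ over $Y$.

1. *Perform $N$ rounds. In each round add simultaneously to every $y_j$ the number $\xi$ that minimizes*
$$(\partial_jF(y)+c_j)\,\xi+30\lambda^2\rho_j(y)\,\xi^2\quad\text{subject to}\quad|\xi|\le1/\lambda,\ \ y_j+\xi\in Y_j. \tag{2}$$
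2. *Correct each $c_j$ by the least amount that makes $y_j$ optimal when the other variables are fixed.*

After step 2, $y$ is an exact minimizer for the corrected vector $c$. Two rows are called *adjacent* if they share a column.

**Theorem 4.** *Let $Q\ge2$ bound $\lambda$, $d$, $1/\tau$, the initial value of $F$, and the sum of $|c_j|$ over the rows whose interval is not a point. Then $N=O(\lambda^2\ln Q)$ rounds suffice for the correction to have $\ell_1$-norm at most $\tau$. If initially all variables outside a set $J$ are coordinatewise optimal, only rows within $N+1$ steps of $J$ are affected.*

## 4 Rescaling procedure

The procedure keeps $y$, a vector $x$ indexed by columns, and vectors $b,e$ indexed by rows. Define $\bar p_i$ and $X_i$ by
$$x_i=-2\sinh\bar p_i,\qquad X_i=x_i+2\sinh p_i=2(\sinh p_i-\sinh\bar p_i).$$
In the application, $X$ is the vector of weights measured in units of the current scale. Column $i$ is *awake* if $|p_i-\bar p_i|>1/100$, and *asleep* otherwise.

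*Initialization*

1. *Take the given $x$ and $b$. Put $y=y^0$ and $e=0$.*
2. *Perform a descent for $c=\lambda(Ax+b)+e$ and add its correction to $e$.*

*Stage*

1. *Amplify every awake column: $x_i:=x_i+X_i/20$.*
2. *Put $b:=21b/20$.*
3. *Perform a descent for $c=\lambda(Ax+b)+e$ and add its correction to $e$.*

At the start or after any descent we may *close* a row, that is, replace $Y_j$ by the point $\{y_j\}$. We may also *retire* a column. This closes all its rows, and the column counts as asleep from then on.

**Theorem 5.** *Suppose that initially*
$$\lambda\langle Ax+b,\,y^0-y\rangle\le n\quad\text{for all }y\in Y. \tag{3}$$
*Perform at most $s$ stages, with each correction of $\ell_1$-norm at most $\tau=1/(200(s+1)^2)$. Then:*

(a) *After every descent $\Psi(y)\le8n$. In particular $|p_i|\le\ln(16n)$ for all $i$.*

(b) *After every descent $AX+b=f+f'$, where $y$ minimizes $\langle f,\cdot\rangle$ over the current $Y$ and $\|f'\|_1\le21n$.*

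(c) *If $|X_i|\le R$ whenever column $i$ is amplified, where $R\ge2$, then the total number of amplifications is $O(n\ln(nR))$, independently of $s$.*

## 5 Reaching the slack condition

Besides $\varphi$, introduce a number $\psi_t$ for each pixel and a number $z_i\ge0$ for each element. Put
$$u_i=\begin{cases}\theta_i^\varphi-\psi_t+z_i,& i\text{ is a vertex of the pixel }t,\\ \theta_i^\varphi+z_i,& i\text{ is an edge.}\end{cases}$$
If $\|u\|_\infty\le\delta/2$, then
$$z_i=0\ \Rightarrow\ i\text{ is }\delta\text{-active},\qquad P(\varphi)\le\sum_t\psi_t+\frac\delta2(|T|+|\mathcal T|). \tag{4}$$

Take $y=(\varphi,\psi,z)/(20d)$ and define $A$ by
$$u(y)-u(y^0)=20d(d+2)\,A^{\top}(y-y^0).$$
Its columns are the elements, and it has the form required in Section 3. Choose
$$\lambda=160\,d(d+2)\ln(16n)/\delta .$$
By Theorem 5(a), after every descent
$$\|u(y)-u(y^0)\|_\infty\le\delta/8. \tag{5}$$

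The *first phase* runs the rescaling procedure, without closing any rows, on the box
$$|\varphi_{tt'}(k)|\le3,\qquad|\psi_t|\le5d,\qquad0\le z_i\le20d. \tag{6}$$
It starts from $\varphi=0$, $\psi=0$, $z=-\theta$, so that $u(y^0)=0$. Initially $x=0$. The vector $b$ equals $1/(\lambda(d+2))$ in the rows of $\psi$ and zero elsewhere. Condition (3) holds because $|T|\le n$.

**Theorem 6.** *Let $\eta\in(0,1)$. After $O(1+\ln(n/\delta\eta))$ stages, a local rounding gives a point $(\varphi,\psi,z)$ of the box (6) and normalized weights $\hat w$ such that*
$$\|u\|_\infty\le\frac\delta4,\qquad \hat w_iz_i=0\ \text{ for all }i,\qquad\|\Delta(\hat w)\|_1\le\eta,$$
$$\sum_t\psi_t\le P^*+\frac\delta4(|T|+|\mathcal T|).$$

## 6 Reaching the consistency condition

Consistency asks only which weights are positive. Once both sides of an equation $\Delta_{tt'}(k)=0$ contain weights far above the current scale, that equation needs no further attention. The *second phase* uses this observation. Put
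$$R=800(d+2)|K|n,\qquad\sigma=\frac{\sqrt\varepsilon}{2(d+2)^2nR}.$$

1. *Run the first phase with $\eta=\sigma/\lambda$. Take its result as the new $y^0$.*
2. *Widen the bounds on $\varphi$ to $[-6,6]$ and close the rows of $\psi$. Put $x=\hat w/\sigma$ and $b=0$.*
3. *Run the rescaling procedure. Before the first descent and after every descent, retire all columns with $X_i\ge R$.*
4. *Stop when no column is awake after a descent and the subsequent retirements.*
5. *Output $\varphi$ and the set $M$ of retired columns. Also output $\hat w$, with the entries below $R\sigma$ deleted and the vertex weights normalized again.*

**Theorem 7.** *The second phase stops after $O(n\ln(nR))$ amplifications. The set $M$ is consistent and consists of $\delta$-active elements. The output weights vanish outside $M$ and have slack at most $\varepsilon$. Moreover, $P(\varphi)\le P^*+\delta(|T|+|\mathcal T|)$.*

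By Theorem 4, an amplification causes work only within distance $r$ of its column. This gives the bound of Theorem 1.

## 7 Concluding remarks

On grids, both stop conditions can be had together in nearly linear time. Although (C) is easier to check than (S), it takes far more parallel sweeps to reach in the worst case. Accordingly, our algorithm reverses the order suggested in [1]. It reaches (S) first, and then completes the support to a consistent set.

The results have the following limits.

1. The exponents and constants are large. We have made no experiments and claim no practical advantage over diffusion.
2. Qualities equal to $-\infty$, and the tolerances $\delta=0$ or $\varepsilon=0$, are not covered.
3. For graphs whose balls grow exponentially we prove only the nearly quadratic bound. Whether (C) can be reached there in nearly linear time remains open.

## A Appendix

**Proof (Theorems 1 and 2).** Correctness in Theorem 1 is Theorem 7. Correctness in Theorem 2 follows from (4) and Theorem 6 with $\eta=\sqrt\varepsilon$. It remains to count the work.

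Theorem 4 applies throughout with $\ln Q=O(L)$, for the following reasons.

- At the start of each descent $F\le12n$.
- The number $1/\tau$ is polynomial in $nL$.
- The first phase has $O(L)$ stages. Each multiplies $b$ by $21/20$ and raises $\|x\|_\infty$ to at most $\frac{21}{20}\|x\|_\infty+n$.
- In the second phase an open row contains no retired column, so $x_i=O(R)$ in all its columns.

Hence $N=O(\lambda^2L)=O(d^4\delta^{-2}L^3)$.

Assign the rows $\varphi_{tt'}(k)$ and $\psi_t$ to the pixel $t$, and the row $z_i$ to a pixel incident to $i$. Adjacent rows then belong to equal or neighbouring pixels. A round takes $O(1)$ parallel sweeps and $O(n)$ operations. So the first phase takes $O(NL)$ sweeps, which proves Theorem 2, and $O(nNL)$ operations.

The initial descent of the second phase costs $O(nN)$. In each later stage, $c$ changes only in the rows of amplified columns. By Theorem 4, the descent and the updating of the lists of awake and retired columns take place within distance $N+O(1)\le r$ of these columns. This costs $O(NV(r))$ per amplification, and there are $O(nL)$ amplifications.

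Finally, $V(r)\le n$ on every graph, and $V(r)=O(|K|^2r^2)$ on a grid. ∎

**Proof (Theorem 3).** We use a gadget that halves a weight, in the style of [9]. Square brackets denote the indicator of a statement.

A *section* leads from a pixel $I$ to a pixel $O$ through three new pixels $J,Z_1,Z_2$. The pixel $J$ has labels $\{0,1,2\}$ and the others have labels $\{0,1\}$. The edge qualities are
$$IJ:\ -[k_I\ne[k_J\ne0]],\qquad JZ_i:\ -[k_{Z_i}\ne[k_J=i]],\qquad Z_iO:\ -[k_O\ne k_{Z_i}].$$

A *chain* consists of $\lfloor(m-2)/4\rfloor$ sections, the pixel $O$ of each being the pixel $I$ of the next. Its first pixel, the *source*, has quality $0$ for a prescribed label and $-1$ for the other label. Take two chains and join their last pixels by a *middle pair* with qualities $-[k\ne k']/8$.

The pixels $J,Z_1,O,Z_2$ form a square, so the construction fits into two rows of the grid. All other qualities are zero. Consider two problems, with source labels $(1,0)$ and $(0,1)$.

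Suppose that $\varphi$ satisfies (C) with a consistent set $M$. Call labels and edges in $M$ *used*. Write $\lesssim$, $\gtrsim$, $\approx$ for relations that hold up to $O(\delta)$, with an absolute constant.

On a pair with zero qualities, each used label maximizes $\varphi_{tt'}$ up to $\delta$. We may therefore delete all such pairs, and the used elements remain $O(\delta)$-active.

For an end $t$ of a section, let $f_t=\varphi_{tt'}$, where $t'$ is the next pixel towards or across the middle. We prove, going backwards from the middle, that
$$f_t(k)\ge f_t(1-k)-1/4\quad\text{for every used label }k\text{ of }t. \tag{7}$$
At the middle this follows by comparing a used edge with the edge obtained by changing its label at $t$. Assume (7) for the pixel $O$ of a section.

Put $a_i=\varphi_{OZ_i}(1)-\varphi_{OZ_i}(0)$. Let $c_i$ be the point of $[-1,1]$ nearest to $a_i$, and let $c_0=0$. Every used label of $J$ or $O$ extends to a used path $JZ_iO$. The ends $(l,k)$ of such a path maximize, up to $O(\delta)$,
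$$-[k\ne[l=i]]+\varphi_{JZ_i}(l)+ka_i. \tag{8}$$
The maximum of (8) over $k$ equals $\varphi_{JZ_i}(l)+[l=i]c_i$ plus a constant. Used labels of $J$ are nearly maximal in $q^\varphi$. Hence, after adding a constant to $\varphi_{JI}$,
$$\varphi_{JI}(l)\gtrsim c_l\ \text{ for all }l,\qquad\varphi_{JI}(l)\approx c_l\ \text{ for used }l. \tag{9}$$
Labels $1$ and $2$ of $J$ have the same qualities on the pair $IJ$. Therefore
$$i\in\{1,2\}\text{ is used in }J\ \Rightarrow\ c_i\gtrsim c_{3-i}. \tag{10}$$

For sufficiently small $\delta$ we obtain four facts.

1. *If $1$ is used in $O$, then $1$ and $2$ are used in $J$, and $c_1,c_2\lesssim1/8$.* By (7), $a_1+a_2\lesssim1/4$. By (8), $a_i\gtrsim-1$, and $a_i\gtrsim1$ unless $i$ is used in $J$. If $i$ were unused, then $a_{3-i}\lesssim-3/4$. The label $3-i$ would then be used, contrary to (10). So both labels are used, and $c_1\approx c_2\lesssim1/8$.
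2. *If $0$ is used in $O$, then $\max(c_1,c_2)\gtrsim-1/8$.* Indeed, (7) gives $a_1+a_2\gtrsim-1/4$.
3. *If $i\ne0$ is used in $J$, then $1$ is used in $O$.* Otherwise (8) gives $a_i\lesssim-1$, and (10) contradicts fact 2.
4. *If $0$ is used in $J$, then $0$ is used in $O$.* Otherwise (8) gives $a_1\gtrsim1$, contrary to fact 1.

Now let $(k,l)$ be a used edge of the pair $IJ$, and apply (9).

If $l\ne0$, then $c_l\lesssim1/8$. Comparison with the edge $(0,0)$ shows that $k=1$ and $f_I(1)\gtrsim f_I(0)-1/8$.

If $l=0$, then $\max(c_1,c_2)\gtrsim-1/8$. Comparison with the edges $(1,1)$ and $(1,2)$ shows that $k=0$ and $f_I(0)\gtrsim f_I(1)-1/8$.

For $\delta\le\delta_0$ this proves (7) for $I$, so errors do not accumulate along the chain. It also proves that $1$ is used in $I$ if and only if it is used in $O$.

By (7), a source uses only its prescribed label. Hence the middle edge $(1,0)$ is $\delta$-active in the first problem, and $(0,1)$ is $\delta$-active in the second. The sources are more than $m/3+1$ steps from the middle. After at most $m/3$ sweeps the algorithm therefore outputs the same $g^\varphi$ on the middle pair in both problems. But
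$$g^\varphi(0,0)+g^\varphi(1,1)=g^\varphi(1,0)+g^\varphi(0,1)+1/4,$$
so these two edges cannot both be $\delta$-active when $\delta<1/8$. ∎

**Proof (Theorem 4).** Write $\|\xi\|_y^2=\sum_j\rho_j(y)\xi_j^2$. For $y,y+\xi\in Y$ we claim
$$\tfrac16\|\xi\|_y^2\le F(y+\xi)-F(y)-\langle\nabla F(y),\xi\rangle\le30\lambda^2\|\xi\|_y^2, \tag{11}$$
where the upper bound requires $\|\xi\|_\infty\le1/\lambda$.

The function $F$ is a positive combination of the terms $e^{\pm p_i}$ and $e^{\pm p_i+v_i}$. The nonlinear part of the increment of $v_i$ is $v_i(\xi)$. So the lower bound follows from $e^a\ge1+a$.

The increment $a$ of any exponent of column $i$ satisfies $|a|\le3\lambda\sum_j|A_{ji}||\xi_j|$. Thus $|a|\le3$ and, by the Cauchy–Schwarz inequality, $a^2\le9\lambda^2v_i(\xi)$. The terms of column $i$ sum to at most $\frac32\cosh p_i$. The upper bound now follows from $e^a\le1+a+2a^2$, valid for $|a|\le3$.

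Let $\Phi=F+\langle c,\cdot\rangle$, let $y^*$ minimize $\Phi$ over $Y$, and put $\mu=1/(180\lambda^2)$. The step $\xi=\mu(y^*-y)$ is admissible in (2). For this step the expressions (2) sum to
$$\mu\Big(\langle\nabla\Phi(y),y^*-y\rangle+\tfrac16\|y^*-y\|_y^2\Big)\le-\mu\big(\Phi(y)-\Phi(y^*)\big).$$
By (11), each round multiplies $\Phi(y)-\Phi(y^*)$ by at most $1-\mu$. This difference is initially at most $3Q$. Since $\Phi$ does not increase, $F\le3Q$ throughout.

Let $\xi$ be the last step, made from a point $y$. Strong convexity of (2) gives
$$30\lambda^2\|\xi\|_y^2\le\Phi(y)-\Phi(y^*).$$
Since $\rho_j\ge1/(d+2)$, a suitable $N=O(\lambda^2\ln Q)$ makes $\|\xi\|_\infty$ smaller than any prescribed fixed power of $1/Q$. The constraints $|\xi_j|\le1/\lambda$ are then inactive.

Consequently $y+\xi$ minimizes over $Y$ the linear function with coefficients $\partial_j\Phi(y)+60\lambda^2\rho_j\xi_j$. These differ from $\nabla\Phi(y+\xi)$ by $O(\lambda^2Q\|\xi\|_\infty)\le\tau$ in the $\ell_1$-norm. This bounds the correction.

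Finally, a coordinatewise optimal variable does not move, and it stays optimal until a variable in an adjacent row moves. This proves the last assertion. ∎

**Proof (Theorem 5).** Put $\kappa=1/20$, $\zeta=1/100$ and $H=\Psi-U\ge\Psi/2$. The superscript $+$ marks values after a stage. Write
$$\xi=y^+-y,\qquad\pi_i=p_i^+-p_i,\qquad D_i=(\sinh p_i^+-\sinh p_i)\,\pi_i,\qquad D=\sum_iD_i.$$
Let $h_i=X_i$ for columns that are asleep, and $h_i=0$ for the others.

*Step 1: the change of $H$.* Put $\ell=\lambda(Ax+b)$. Since $\nabla\Psi=\lambda A\sinh p$,
$$\ell^+=(1+\kappa)\ell+\kappa\big(2\nabla\Psi(y)-\lambda Ah\big).$$
We always have $\|e\|_1\le(s+1)\tau$. With $\omega=2(s+1)\tau$, the optimality of $y^+$ and of $y$ gives
$$\langle\nabla F(y^+)+\ell^+,\xi\rangle\le\omega,\qquad-\langle\nabla F(y)+\ell,\xi\rangle\le\omega.$$
Closing rows does not affect these inequalities, because both points belong to the smaller box.

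Add the first inequality to $1+\kappa$ times the second. Since $2\Psi-F=H$,
$$\langle\nabla F(y^+)-\nabla F(y),\xi\rangle+\kappa\langle\nabla H(y),\xi\rangle-\kappa\langle h,\pi\rangle\le(2+\kappa)\omega.$$
The first term is at least $D$, by convexity of $U$. Convexity of $\Psi$ and $U$ also gives $H^+-H\le\langle\nabla H(y),\xi\rangle+D$. Therefore
$$H^+-H\le\langle h,\pi\rangle-19D+41\omega. \tag{12}$$

*Step 2: paying for the sleeping columns.* Fix a column and omit its index. Define
$$B(p,\bar p)=\cosh p-\cosh\bar p-(p-\bar p)\sinh\bar p,$$
$$G(p,\bar p)=6\zeta^2\cosh\bar p-2B(p,\bar p),\qquad W=\max(G,0).$$
We use repeatedly that
$$e^{-|a|}\le\frac{\cosh(p+a)}{\cosh p}\le e^{|a|}.$$
It implies that $G\ge0$ when $|p-\bar p|\le2\zeta$, and that $G<0$ when $|p-\bar p|\ge3\zeta$. It also gives
$$W\le6\zeta^2e^{3\zeta}\cosh p,\qquad D\ge|\pi|\,(1-e^{-|\pi|})\max(\cosh p,\cosh p^+). \tag{13}$$
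We claim that every column satisfies
$$W^+-W+h\pi\le12D. \tag{14}$$
For a retired column nothing changes, and (14) is trivial. Consider the other columns.

*The column is asleep.* Then $\bar p^+=\bar p$, $W=G$ and $h=X$. The function $G$ is concave in $p$, with derivative $-X$. So if $G^+\ge0$, then $W^+-W\le-X\pi$.

If $G^+<0$, then $W^+\le W$ and $|\pi|>\zeta$. Since $|X|\le2\zeta e^\zeta\cosh p$, (13) gives $|X\pi|\le3D$.

*The column is awake.* Then $h=0$, and we may assume $W^+>0$. If $|\pi|\ge\zeta$, (13) gives $W^+\le7D$.

Suppose $|\pi|<\zeta$, and put $a=|p-\bar p|>\zeta$. Amplification moves $\bar p$ away from $p$, so $a\le|p-\bar p^+|\le4\zeta$. We have
$$\partial G/\partial\bar p=6\zeta^2\sinh\bar p+2(p-\bar p)\cosh\bar p.$$
During the move $2\sinh\bar p$ changes by $\kappa|X|$ in absolute value. Hence $G$ decreases by at least
$$\kappa|X|(a-3\zeta^2)\ge0.97\,\kappa|X|a.$$
By concavity, the subsequent change of $p$ increases $G$ by at most $(1+\kappa)|X||\pi|$. Using $|X|\le2ae^{4\zeta}\cosh p$ and maximizing over $a$, we get
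$$W^+-W\le|X|\big((1+\kappa)|\pi|-0.97\kappa a\big)\le\frac{2e^{4\zeta}(1+\kappa)^2}{3.88\,\kappa}\,\pi^2\cosh p\le11.85\,\pi^2\cosh p.$$
Since $D\ge e^{-\zeta}\pi^2\cosh p$, this proves (14).

*Step 3: assertion (a).* Put $E=H+\sum_iW_i$. By (12) and (14),
$$E^+\le E-7D+41\omega.$$
The terms $41\omega$ sum to at most $1/2$ over all stages.

We have $F(y^0)\le3n/2$. So (3) gives $\Psi\le F\le5n/2+2\tau$ after the initial descent. By (13), $E\le3n$ at that moment. Thus $E\le4n$ always, and $\Psi\le2E\le8n$.

Since $E\ge0$ and $D_i\ge\pi_i^2$, we also obtain
$$\sum_{\text{stages}}\ \sum_i\pi_i^2\le n. \tag{15}$$

*Step 4: assertion (b).* Take $f=(\nabla F+\ell+e)/\lambda$. By optimality, $y$ minimizes $\langle f,\cdot\rangle$ over $Y$. The remainder is
$$f'=(\nabla\Psi-\nabla U-e)/\lambda.$$
We have $\|\nabla\Psi\|_1\le\lambda\Psi$ and $\|\nabla U\|_1\le3\lambda U$. Hence $\|f'\|_1\le\frac52\Psi+1\le21n$.

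*Step 5: assertion (c).* An awake column has $|X|\ge2(1-e^{-\zeta})\cosh\bar p$. Amplification therefore moves $\bar p$ away from $p$ by at least
$$\ln\big(1+\kappa(1-e^{-\zeta})\big)\ge\nu:=1/2500.$$
Consider the quantity $\max(|p-\bar p|-\zeta,0)$ for one column. It does not decrease in a stage in which the column sleeps. In a stage in which the column is amplified, it increases by at least
$$\nu-|\pi|\ge\frac\nu2-\frac{\pi^2}{2\nu}.$$
After the last amplification of the column it is $O(\ln(nR))$, because $|p|\le\ln(16n)$ and $|x|\le2R+16n$. Summing over the columns and using (15) proves (c). ∎

**Proof (Theorem 6).** Put
$$\mathcal L(w,y)=\langle w,u(y)\rangle+\sum_t\psi_t.$$
This function is affine in $y$. The coefficients of $\varphi_{tt'}(k)$, $\psi_t$ and $z_i$ are $-\Delta_{tt'}(k)$, $1-\sum_k\alpha(t,k)$ and $w_i$, respectively.

After $s$ stages put $w=\lambda(20/21)^sX$. By Theorem 5(b),
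$$\mathcal L(w,y)-\mathcal L(w,y')\le\gamma:=840\,d(d+2)\,n\lambda\,(20/21)^s\quad\text{for all }y'\in Y. \tag{16}$$

Let $\theta'=\theta-u(y)$. By (5), these qualities lie in $[-9/8,1/8]$. We first show that their power has a minimizer $\varphi^*$ with $\|\varphi^*\|_\infty\le2$ and with maximal quality zero on every pair.

Take any minimizer and treat each pair $tt'$ as follows.

- Add a constant to $\varphi_{tt'}$ so that the maximal edge quality is zero.
- Raise each $\varphi_{tt'}(k)$ to $-\max_{k'}\big(g'((t,k),(t',k'))+\varphi_{t't}(k')\big)$. Then do the same for $\varphi_{t't}$.
- Add opposite constants to $\varphi_{tt'}$ and $\varphi_{t't}$ so that $\max_k\varphi_{tt'}(k)=0$.

None of these steps increases the power. Afterwards $\varphi_{tt'}$ takes values in $[-5/4,0]$ and $\varphi_{t't}$ in $[-1/8,9/8]$.

Let $\psi^*_t$ be the resulting maximal vertex qualities, and let $z_i^*$ be the distances of the qualities from their maxima. Then $|\psi_t^*|\le4d$ and $0\le z_i^*\le8d$. The corresponding point $y^*$ satisfies $u(y^*)=u(y)$.

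The sum $\sum_t\psi_t$ is an upper bound on the power of $\theta'$ at $\varphi$. Hence $\sum_t\psi_t^*\le\sum_t\psi_t$, and so $\mathcal L(w,y^*)\le\mathcal L(w,y)$.

Starting from $y^*$, we can move every $\varphi$ and $\psi$ by one in either direction, and raise every $z_i$ by one, without leaving (6). So (16) gives
$$\|\Delta(w)\|_1+\sum_t\Big|\sum_k\alpha(t,k)-1\Big|+\sum_i\max(-w_i,0)\le\gamma. \tag{17}$$

Two further choices of $y'$ in (16) are needed. Lowering $z_i$ to zero in $y$ wherever $w_i>0$ gives
$$\sum_{w_i>0}w_iz_i\le\gamma.$$
Taking $y'=y^*$ gives
$$\sum_t\psi_t\le\sum_t\psi_t^*+\gamma\le P^*+\frac\delta8(|T|+|\mathcal T|)+\gamma.$$

Choose $s$ so that $10(d+2)^2\gamma/\delta\le\eta$. Then $\gamma\le\delta/8$, which gives the required bound on $\sum_t\psi_t$.

Replace by zero all negative weights and all weights with $z_i>\delta/8$. This changes $w$ by at most $9\gamma/\delta$ in the $\ell_1$-norm. The first two terms of (17) then total at most $10(d+2)\gamma/\delta<1$. Normalizing the vertex weights of each pixel gives $\hat w$ with
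$$\|\Delta(\hat w)\|_1\le10(d+2)^2\gamma/\delta\le\eta.$$
Finally put $z_i=0$ wherever $\hat w_i>0$. This changes $u_i$ by at most $\delta/8$, so $\|u\|_\infty\le\delta/4$. ∎

**Proof (Theorem 7).** We first check (3). The rows of $z$ contribute a nonpositive amount, because $x\ge0$ and $x_iz_i=0$ initially. The rows of $\psi$ are closed. The rows of $\varphi$ contribute at most $2\lambda\eta/(\sigma(d+2))\le1$.

*Bounds on the variables.* By (5) and Theorem 6, $\|u\|_\infty\le3\delta/8<1/2$ after every descent. The bounds on $\varphi$ and $\psi$ then give $z_i<20d$. Thus no $z_i$ is at its upper bound.

Each pixel $t'$ has a label $k'$ with $\hat\alpha(t',k')\ge1/|K|\ge R\sigma$. Its column is retired at the start, so $|\varphi_{t't}(k')|\le3$ throughout. All edges have $g^\varphi\le1/2$. Hence
$$\varphi_{tt'}(k)\le1+3+\tfrac12<6\quad\text{for all }t,t',k. \tag{18}$$
If the edge $i=((t,k),(t',k'))$ has $z_i=0$, then its quality is at least $-1/2$. Applying (18) to $\varphi_{t't}(k')$ gives
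$$\varphi_{tt'}(k)\ge-5>-6. \tag{19}$$

Put $B_0=21(d+2)n$. The row of $z_i$ is open until column $i$ is retired. Up to and including that moment, Theorem 5(b) gives
$$X_i\ge-B_0,\qquad X_i>B_0\ \Rightarrow\ z_i=0. \tag{20}$$
For an open row $\varphi_{tt'}(k)$, Theorem 5(b) and (18) give
$$\Delta_{tt'}(k)(X)\le B_0. \tag{21}$$
If one of the edges of this row has $z_i=0$, then (19) also gives
$$\Delta_{tt'}(k)(X)\ge-B_0. \tag{22}$$
Before the initial descent, (20)–(22) hold directly, because $X=\hat w/\sigma$.

*Termination.* By (20) and the retirement rule, every amplified column has $|X_i|\le R$. Choose $s=O(n\ln(nR))$ larger than the bound of Theorem 5(c). Each stage contains an amplification, so the procedure stops before stage $s$.

*Large columns are eventually retired.* Suppose that $X_i\ge700n$ at the start or after some descent. The initial descent changes $X_i$ by at most $16n$.

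A sleeping column that is not retired has $|X_i|<n$. So a column with $X_i\ge640n$ is awake or retired. If it is awake, then
$$X_i^+\ge\tfrac{21}{20}X_i-32n\ge X_i.$$
The column therefore stays awake until it is retired. At termination it belongs to $M$.

*Consistency.* Consider a closed row $\varphi_{tt'}(k)$ at the moment when it was closed. None of its columns had been retired earlier, and one of them had $X_i\ge R$.

If this column was the vertex, then by (21) one of the edges had
$$X\ge(R-B_0)/|K|\ge700n.$$
If it was an edge, then by (20) and (22) the vertex had
$$X\ge R-|K|B_0\ge700n.$$
In both cases $M$ contains the vertex of the row and at least one of its edges.

All rows of every element of $M$ are closed, and every pixel has a vertex in $M$. Hence $M$ is consistent. By (20), $z_i=0$ on $M$. By (4), all elements of $M$ are $\delta$-active.

*Weights and power.* The entries of $\hat w$ that are at least $R\sigma$ belong to columns retired at the start. The other entries total at most $nR\sigma$. After deleting them and normalizing,
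$$\|\Delta\|_1\le(d+1)\big(\eta+(d+2)nR\sigma\big)\le2(d+2)^2nR\sigma=\sqrt\varepsilon.$$
So the slack is at most $\varepsilon$. The numbers $\psi_t$ do not change in the second phase, and the bound on the power follows from (4) and Theorem 6. ∎
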